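# Moderate deviations for the fraction of falsely ordered pairs in Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian process regression orders the points of a domain by their estimated function values. We study the fraction $\tau_n$ of all pairs of points that it orders incorrectly after $n$ noiseless observations, for a Matérn-type process of smoothness $\nu$ on a $d$-dimensional cube. For space-filling designs, we prove that $-\log P(\tau_n>t)$ has the exact order $n\,t^{\max\{d/\nu,1/2\}}$, and that no other fixed design or estimator does better. Among sequential designs the best order is $n\,t^{d/\nu}$, and we give a design that attains it. Thus, sequential sampling improves the rate if and only if $\nu>2d$.

## 1 Introduction

Let $D=[0,1]^d$, and let $f$ be a centered Gaussian process on $D$ whose covariance is of Matérn type with smoothness $\nu>0$. Once $f$ has been observed at $n$ design points, Gaussian process (GP) regression returns the conditional mean $\hat f_n$. Consider the fraction of pairs that this estimator orders falsely,

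$$\tau_n=\left|\left\{(x,y)\in D^2:\ (f(x)-f(y))(\hat f_n(x)-\hat f_n(y))\le 0\right\}\right|, \tag{1}$$

where $|\cdot|$ is Lebesgue measure. This is the Kendall distance between the true and estimated orders. It is a standard loss in statistical ranking (Clémençon et al., 2008), and its empirical version is used to decide whether a surrogate model can be trusted in optimization (Hansen, 2019).

Li & Ryzhov (2022), motivated by Glynn & Juneja (2004), examined one pair at a time. They bounded the probability of reversing a given pair by a margin $\delta>0$ in terms of the mesh norm $h_n$ of the design, and interpreted space-filling designs as protection against false ordering throughout the domain. This raises a question about all pairs together. How unlikely is it that a fraction $t$ of them is falsely ordered, and are space-filling designs the best protection against this event?

We answer both parts up to constants in the exponent. For any design with $h_n=O(n^{-1/d})$,

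$$-\log P(\tau_n>t)\asymp n\,t^{\max\{d/\nu,\,1/2\}}, \tag{2}$$

and no estimator based on a design chosen in advance has a better rate. If each design point may depend on earlier observations, the best possible rate is

$$-\log P(\tau_n>t)\asymp n\,t^{d/\nu}. \tag{3}$$

These relations hold for $t$ below a constant, as soon as the right-hand side exceeds a constant multiple of $\log n$. (In the single case $(d,\nu)=(1,2)$, we need an arbitrarily small power of $n$ instead.) Space-filling designs are therefore rate-optimal exactly when $\nu\le 2d$. On an interval, they are optimal for the Matérn-3/2 kernel but not for the Matérn-5/2 kernel. Moreover, for small fixed $t$ the speed is $n$ whatever the smoothness, although the bounds for a single pair improve without limit as $\nu$ grows.

Informally, two events compete. With probability $e^{-Cp}$, the whole path has amplitude $p^{-\nu/d}$, and ordinary errors of size $n^{-\nu/d}$ then reverse a fraction $(p/n)^{\nu/d}$ of the pairs. At the same cost, the path can be flat, to within the error, on a region containing $p$ design points. This plateau puts a fraction $(p/n)^2$ of the pairs in doubt, so it dominates when $\nu>2d$. A sequential design can locate a plateau and resample it, but has no remedy for the first event.

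Existing tail bounds for GP regression concern norms of $f-\hat f_n$; see Wang et al. (2020), Tuo & Wang (2020) and Winkle et al. (2025). They do not control (1), which is unchanged when $f$ is rescaled. For recovery in a norm under a Gaussian measure, choosing the $n$ points sequentially does not help (Traub et al., 1988), whereas for minimizing a Brownian path it helps greatly (Calvin et al., 2017). Our results show that ordering exhibits both behaviors, depending on $\nu$.

The closest work in method concerns intersection local times, which measure the pairs with $f(x)\approx f(y)$. We use the moment method based on local nondeterminism (Berman, 1973; Pitt, 1978). Hu et al. (2008) bounded the moments of the self-intersection local time of fractional Brownian motion, which corresponds to $d=1$, $\nu<1$. Chen et al. (2011) obtained exact tail exponents for intersections of independent Riemann-Liouville processes, under a condition that corresponds to $d=1$, $\nu<2$, and pointed out the link with small ball probabilities. Thus, the value $2d$ is familiar as the boundary of that theory. Here we also need estimates at and beyond the boundary, with weights that account for the interpolation error. We are not aware of earlier tail estimates for (1), or of any comparison of designs under this loss.

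Section 2 collects assumptions and approximation results. Sections 3 and 4 prove the upper bounds on $P(\tau_n>t)$ for fixed and sequential designs, and Section 5 proves the lower bounds. Section 6 derives (2)-(3), and Section 7 lists what remains open.

## 2 Gaussian process regression and local approximation

### 2.1 Definitions and assumptions

We assume that $f$ is the continuous version of a centered stationary Gaussian process on $\mathbb R^d$, whose kernel $k$ has a spectral density satisfying

$$c(1+\|\omega\|)^{-d-2\nu}\le\tilde\phi(\omega)\le C(1+\|\omega\|)^{-d-2\nu}. \tag{4}$$

In the notation of Li & Ryzhov (2022), $s_\infty=2\nu$. The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, $s=\nu+d/2$, with an equivalent norm (Wendland, 2004).

A design $X_n\subseteq D$ has at most $n$ points, where $n\ge3$. It is *fixed* if it is independent of $f$, and *sequential* if each point is a measurable function of the earlier observations and an independent random seed. In both cases the conditional mean of $f$ given the data is

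$$\hat f_n(x)=K(x,X_n)K(X_n,X_n)^{-1}f(X_n),$$

where $K$ denotes matrices of kernel values. The mesh norm is $h_n=\max_{x\in D}\operatorname{dist}(x,X_n)$.

Write $\Delta u=\Delta u(x,y)=u(x)-u(y)$. For any estimator $g$, meaning a measurable function on $D$ determined by the data and the seed, let $\tau(g)=|\{\Delta f\,\Delta g\le0\}|$. Thus $\tau_n=\tau(\hat f_n)$. Fix any $\eta\in(0,\frac12]$ and put

$$\beta=\min\left\{\frac\nu d,2\right\},\qquad p_n=\begin{cases}1,& d\ge2\text{ or }\nu<1,\\ \log n,& d=1,\ \nu\ge1,\ \nu\neq2,\\ n^\eta,& d=1,\ \nu=2.\end{cases}$$

The positive constants $c,C$ depend only on $d,k,\eta$ and may change between occurrences. The notation $\asymp$ means equality up to such factors, and $\|\cdot\|_p$ is the norm of $L^p(P)$. A dyadic number is one of $1,\frac12,\frac14,\dots$. Dyadic cubes are subcubes of $D$, with boundaries assigned so that the cubes of each size partition $D$.

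We use four standard facts. For the first three, see Bogachev (1998); the last is due to Royen (2014). Here $\mathcal A,\mathcal A'$ are closed, convex, symmetric subsets of $C(D)$.

- **(G1)** If a continuous seminorm $Z$ is at most $a$ on the unit ball of $\mathcal H$, then $P(Z(f)>\mathbb EZ(f)+ar)\le e^{-r^2/2}$ for $r>0$.
- **(G2)** If $f=f'+f''$ with independent centered Gaussian summands, then $P(f'\in\mathcal A)\ge P(f\in\mathcal A)$, and $\mathbb E\Phi(f')\le\mathbb E\Phi(f)$ for continuous convex $\Phi\ge0$.
- **(G3)** For $u\in\mathcal H$, $P(f-u\in\mathcal A)\ge e^{-\|u\|_{\mathcal H}^2/2}P(f\in\mathcal A)$. The same holds for any continuous centered Gaussian process and its own Hilbert space.
- **(G4)** $P(f\in\mathcal A\cap\mathcal A')\ge P(f\in\mathcal A)P(f\in\mathcal A')$.

### 2.2 Approximation theory

Let $\kappa=\lfloor s\rfloor+1$. Hölder's inequality in the frequency domain gives

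$$\|u\|_{\mathcal H}\le C\|u\|_{L^2}^{1-s/\kappa}\|u\|_{H^\kappa}^{s/\kappa}. \tag{5}$$

Consequently, if $\varphi\in C_c^\infty$, $r\le1$, and the functions $\varphi((\cdot-z_i)/r)$ have disjoint supports, then

$$\Big\|\sum_i a_i\varphi\Big(\frac{\cdot-z_i}{r}\Big)\Big\|_{\mathcal H}^2\le C\|\varphi\|_{H^\kappa}^2\,r^{-2\nu}\sum_ia_i^2. \tag{6}$$

For a finite set $W\subseteq D$, let $\sigma_W^2(x,y)=\operatorname{Var}(f(x)-f(y)\mid f(W))$. Let $\rho_1(x)\le\rho_2(x)$ be the distances from $x$ to the nearest and second nearest points of $W$, replaced by $1$ if they exceed $1$ or are undefined. Both functions are 1-Lipschitz.

**Lemma 2.1.** *Let $x\notin W$ and $y\ne x$, and write $\rho_i=\rho_i(x)$. Then:*

*(a) $\sigma_W(x,y)\ge c\min\{\rho_1,\|x-y\|\}^\nu$;*

*(b) $\sigma_W(x,y)\ge c\rho_1\rho_2^{\nu-1}$ if $\|x-y\|\ge\rho_2/2$;*

*(c) $\sigma_W(x,y)\ge c\|x-y\|\rho_2^{\nu-1}$ if $\|x-y\|<\rho_2/2$.*

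**Proof:** We have $\sigma_W(x,y)\ge|\Delta u|/\|u\|_{\mathcal H}$ for every nonzero $u\in\mathcal H$ vanishing on $W$. Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ on the ball of radius $\frac12$. For (a), take $u(z)=\chi((z-x)/r)$ with $r=\min\{\rho_1,\|x-y\|\}$, and apply (6).

For the other parts, let $w$ be a nearest point of $W$ to $x$ (any point of $\mathbb R^d$ at distance $1$ from $x$ if $\rho_1=1$). Take

$$u(z)=r^{-1}\langle v,z-w\rangle\,\chi((z-x)/r),$$

where $v$ is a unit vector and $r\in\{\rho_2/2,\rho_2\}$. Then $u$ vanishes on $W$, and $\|u\|_{\mathcal H}\le Cr^{-\nu}$ by (6). For (b), take $r=\rho_2/2$ and $v$ along $x-w$, so that $\Delta u=\rho_1/r$. For (c), take $r=\rho_2$ and $v$ along $x-y$, so that $\Delta u=\|x-y\|/r$. □

For a dyadic cube $Q$ of side $\ell_Q$, let $G_Q$ be the set of centers of its $\kappa^d$ congruent subcubes. Let $I_Qu$ be the polynomial of degree less than $\kappa$ in each variable that interpolates $u$ on $G_Q$, and define

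$$A_Q(u)=\ell_Q^{-\nu}\sup_Q|u-I_Qu|.$$

**Lemma 2.2.** *There is $c_0>0$ such that, for finitely many distinct dyadic cubes of any sizes and any weights $w_Q\in[0,1]$,*

$$\mathbb E\exp\Big(c_0\sum_Qw_QA_Q(f)^2\Big)\le C\exp\Big(C\sum_Qw_Q\Big). \tag{7}$$

*If $\nu>1$, then $f\in C^1(D)$ and $\mathbb E\sup_Q\|\nabla(f-I_Qf)\|\le C\ell_Q^{\nu-1}$.*

**Proof:** Let $\ell_Q=2^{-j}$. The Bramble-Hilbert lemma (Brenner & Scott, 2008), and the Sobolev inequality on subcubes of side $2^{-i}$, give respectively

$$\sup_Q|u-I_Qu|^2\le C\ell_Q^{2\kappa-d}\int_Q\|\nabla^\kappa u\|^2,\qquad \sup_Q|u|^q\le C_q2^{id}\int_Q\left(|u|^q+2^{-i\kappa q}\|\nabla^\kappa u\|^q\right) \tag{8}$$

for $i>j$ and $q\ge2$. Decompose $u=\sum_{i\ge0}u_i$, where $u_0$ has frequencies $\|\omega\|<1$ and $u_i$ has frequencies $2^{i-1}\le\|\omega\|<2^i$. We apply the first inequality to $u_i$ when $i\le j$. When $i>j$, we apply the second, together with $\sup_Q|I_Qu_i|\le C\sup_Q|u_i|$.

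For $u\in\mathcal H$ and $q=2$, this yields

$$\Big(\sum_{\ell_Q=2^{-j}}A_Q(u)^2\Big)^{1/2}\le C\sum_i2^{-|i-j|\min\{\kappa-s,\nu\}}\|u_i\|_{\mathcal H}.$$

By Young's inequality, $\sum_QA_Q(u)^2\le C\|u\|_{\mathcal H}^2$, where the sum runs over all dyadic cubes. (This is a form of the classical description of Besov norms by local polynomial approximation.)

The corresponding pieces $f_i$ of $f$ satisfy $\mathbb E\|\nabla^mf_i(x)\|^2\le C_m2^{2i(m-\nu)}$. Hence $\|A_Q(f_i)\|_2$ is at most $C2^{-(j-i)(\kappa-\nu)}$ for $i\le j$, and at most $C_q2^{-(i-j)(\nu-d/q)}$ for $i>j$. Taking $q>d/\nu$ gives $\mathbb EA_Q(f)^2\le C$.

Thus the seminorm $Z=(\sum w_QA_Q^2)^{1/2}$ is at most $C$ on the unit ball of $\mathcal H$, and $\mathbb EZ(f)\le C(\sum w_Q)^{1/2}$. Now (G1) gives (7).

If $\nu>1$, then $\kappa>1+d/2$, so the first inequality in (8) also holds with $\ell_Q\nabla(u-I_Qu)$ on the left. For $i>j$, use $\sup_Q\|\nabla I_Qf_i\|\le C\ell_Q^{-1}\sup_Q|f_i|$ and apply the second inequality to $f_i$ and $\nabla f_i$ with $q>d/(\nu-1)$. Summing over $i$ proves the last claim. □

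## 3 Moderate deviations for a fixed design

Let $\psi(z)=(1+z^2)^{-1}$, and measure the near ties of a function $u$ by

$$S_\ell(u)=\int_D\int_D\psi(\ell^{-\nu}\Delta u)\,dy\,dx.$$

Section 3.1 bounds the moments of $\tau_n$ by those of $S_\ell(f)$. Sections 3.2-3.3 estimate the latter, and Section 3.4 states the resulting inequality. The design is deterministic throughout this section.

### 3.1 Reduction to near ties

**Lemma 3.1.** *There is $C_0$ such that, for every dyadic $\ell\ge C_0h_n$ and every $p\ge1$,*

$$\|\tau_n\|_p\le C\|S_\ell(f)\|_p+C(p\ell^d)^2.$$

**Proof:** The error $e_n=f-\hat f_n$ vanishes on $X_n$ and is independent of $\hat f_n$. By (G2), it satisfies (7).

Let $Q$ be a dyadic cube of side $\ell$. Every point of $Q$ is within $Ch_n$ of $X_n\cap Q$. For large $C_0$, Markov's inequality for polynomials therefore gives

$$\sup_Q|I_Qe_n|\le2\max_{X_n\cap Q}|I_Qe_n|\le2\ell^\nu A_Q(e_n).$$

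Hence $\sup_Q|e_n|\le3\ell^\nu A_Q(e_n)$. A falsely ordered pair satisfies $|\Delta\hat f_n|\le2\max\{|e_n(x)|,|e_n(y)|\}$, so

$$\tau_n\le C\sum_{\ell_Q=\ell}w_Q\left(1+A_Q(e_n)^2\right),\qquad w_Q=\int_Q\int_D\psi(\ell^{-\nu}\Delta\hat f_n)\,dy\,dx. \tag{9}$$

The weights sum to $\hat S=S_\ell(\hat f_n)$. Since $\psi$ is positive definite and $\psi(0)=1$, the Cauchy-Schwarz inequality gives $\int_D\psi(\ell^{-\nu}(a-\hat f_n(y)))\,dy\le\hat S^{1/2}$ for every real $a$. Thus $\max w_Q\le\ell^d\hat S^{1/2}$. Applying (7) conditionally on $\hat f_n$, with weights $w_Q/\max w_Q$, we obtain

$$\mathbb E(\tau_n^p\mid\hat f_n)^{1/p}\le C\big(\hat S+p\ell^d\hat S^{1/2}\big)\le C\big(\hat S+(p\ell^d)^2\big).$$

Finally, $\mathbb E(\Delta e_n)^2\le C\ell^{2\nu}$, so Jensen's inequality gives $\mathbb E(\psi(\ell^{-\nu}\Delta f)\mid\hat f_n)\ge c\,\psi(\ell^{-\nu}\Delta\hat f_n)$. Therefore $\hat S\le C\,\mathbb E(S_\ell(f)\mid\hat f_n)$, and $\|\hat S\|_p\le C\|S_\ell(f)\|_p$. □

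### 3.2 Analysis of near ties

Fix $\ell\le1$ and put $\Gamma_W(x,y)=\min\{1,\ell^\nu/\sigma_W(x,y)\}$. Given pairs $(x_i,y_i)\in D^2$, let $W_i=\{x_1,y_1,\dots,x_i,y_i\}$, with $W_0=\emptyset$. We ignore the null set of configurations in which two points coincide. Since $\psi\le1$ and $\int\psi=\pi$, successive conditioning gives

$$\mathbb E\prod_{i=1}^p\psi\left(\ell^{-\nu}\Delta f(x_i,y_i)\right)\le\prod_{i=1}^p2\,\Gamma_{W_{i-1}}(x_i,y_i). \tag{10}$$

For a given $W$, define

$$\theta(x)=\min\Big\{1,\frac{\ell^\nu}{\rho_1(x)^\nu}\Big\},\qquad N(x,y)=1_{\{\|x-y\|<\rho_1(x)/2\}}\min\Big\{1,\ \theta(x)\Big(\frac{\rho_1(x)}{\|x-y\|}\Big)^{\min\{\nu,1\}}\Big\}.$$

Let $L(x)=\log(e/\theta(x))$ if $d=1\le\nu$, and $L(x)=1$ otherwise. Parts (a) and (c) of Lemma 2.1, followed by integration in polar coordinates, show that

$$\Gamma_W(x,y)\le C\theta(x)+CN(x,y),\qquad\int_DN(x,y)\,dy\le C\rho_1(x)^d\theta(x)L(x). \tag{11}$$

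If $W$ has at most $2p$ points, we also have

$$|\{x\in D:\rho_1(x)<r\}|\le Cpr^d,\qquad r>0. \tag{12}$$

**Lemma 3.2.** *Suppose that $\nu\ne2d$. For $n^{-1/d}\le\ell\le1$ and any integer $p\ge p_n$,*

$$\|S_\ell(f)\|_p\le C(p\ell^d)^\beta.$$

**Proof:** We may assume that $b=p\ell^d\le1$. By (10), it suffices to show that $\iint\Gamma_W\le Cb^\beta$ whenever $W$ has at most $2p$ points. Since $\Gamma_W$ is symmetric, (11) gives

$$\iint\Gamma_W\le C\iint\min\{\theta(x),\theta(y)\}\,dy\,dx+C\int\rho_1^d\theta L.$$

Put $F(a)=\min\{1,ba^{-d/\nu}\}$. By (12), $|\{\theta>a\}|\le CF(a)$, so the first term is at most

$$C\int_0^1F(a)^2da=Cb^{\nu/d}+Cb^2\int_{b^{\nu/d}}^1a^{-2d/\nu}da\le Cb^\beta.$$

For the second term, note that either $L=1$, or $d=1\le\nu$ and $L\le C\log n\le Cp$. If $\nu\le d$, then $\rho_1^d\theta\le\ell^\nu=b^\beta p^{-\nu/d}$, which suffices in both situations. If $\nu>d$, then $p\rho_1^d\theta\le b\theta^{1-d/\nu}$, and

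$$b\int\theta^{1-d/\nu}\le C\int_0^1F(a)\,ba^{-d/\nu}da\le Cb^{\nu/d}+C\int_0^1F(a)^2da\le Cb^\beta.\qquad\square$$

### 3.3 Analysis of the critical case

When $\nu=2d$, the preceding proof loses a logarithm. We remove it by keeping track of how tightly $W$ is clustered. Define

$$r_W=\ell+\rho_2,\qquad q_W=\rho_2/\rho_1,\qquad\Lambda(W)=\int_Dr_W^{-d}.$$

**Lemma 3.3.** *If $W$ has at most $2p$ points and $x\notin W$, then*

$$\Lambda(W\cup\{x\})\le\Lambda(W)+C(1+\log q_W(x)),\qquad\int_Dq_W^{3/4}r_W^{-d}\le C(\Lambda(W)+p).$$

**Proof:** Let $a=\|z-x\|$. If adding $x$ changes $\rho_2(z)$, the new value is $\max\{\rho_1(z),a\}\ge\max\{a,\rho_1(x)/2\}$, and the old value is at most $a+\rho_2(x)$. By convexity of $t\mapsto t^{-d}$, the integrand of $\Lambda$ increases by at most

$$\max\{a,\rho_1(x)/2\}^{-d}-(a+\rho_2(x))^{-d}.$$

The integral of this function over $\{a\le\rho_2(x)\}$ is at most $C(1+\log q_W(x))$. Elsewhere the function is at most $d\rho_2(x)a^{-d-1}$, which contributes at most $C$.

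In the second inequality, the set $\{q_W\le3\}$ contributes at most $3\Lambda(W)$. Suppose that $q_W(z)>3$, and let $w\in W$ be nearest to $z$. The Lipschitz property gives $\rho_2(z)\asymp\rho_2(w)$ and $\|z-w\|<\rho_2(w)/2$. The integrand is then at most $C(\rho_2(w)/\|z-w\|)^{3/4}\rho_2(w)^{-d}$, so each $w$ contributes at most $C$. □

**Lemma 3.4.** *The conclusion of Lemma 3.2 also holds when $\nu=2d$.*

**Proof:** Let $T_W(x,y)=\big(q_W(x)\,q_{W\cup\{x\}}(y)\big)^{\eta/2}\ge1$. We claim that, if $W$ has at most $2p$ points,

$$\iint\Gamma_WT_W\le C\ell^{2d}(\Lambda(W)+p)^2. \tag{13}$$

Write $q,r$ for $q_W,r_W$, and put $v=\|x-y\|/\max\{\rho_2(x),\rho_2(y)\}$. Observe that $q_{W\cup\{x\}}(y)\le\max\{q(y),1/v\}$.

On $\{v\ge\frac12\}$, Lemma 2.1(b) and $\Gamma_W\le1$ give $\Gamma_W\le C\ell^{2d}q(x)r(x)^{-2d}$, and the same bound with $y$ in place of $x$. Taking the geometric mean,

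$$\Gamma_WT_W\le C\ell^{2d}\,(q(x)q(y))^{3/4}(r(x)r(y))^{-d}.$$

By Lemma 3.3, this region satisfies (13).

On $\{v<\frac12\}$, the values $\rho_2(x),\rho_2(y)$ differ by a factor of at most $2$. Lemma 2.1(c), applied at the point with the larger value, gives $\Gamma_W\le C\min\{1,\ell^{2d}r^{-2d}/v\}$, with $r$ evaluated at either point. Also $T_W\le(q(x)^\eta+q(y)^\eta)v^{-\eta/2}$. By symmetry, this region contributes at most

$$C\int_Dq(x)^\eta\rho_2(x)^d\int_0^1v^{d-1-\eta/2}\min\Big\{1,\frac{\ell^{2d}}{r(x)^{2d}v}\Big\}\,dv\,dx.$$

If $d\ge2$, the inner integral is at most $C(\ell/r)^{2d}$. If $d=1$, it is at most $C(\ell/r)^{2-\eta}\le Cp(\ell/r)^2$, because $\ell^{-\eta}\le n^\eta\le p$. By Lemma 3.3, the contribution is at most $C\ell^{2d}p(\Lambda(W)+p)$. This proves (13).

Now let $\Gamma_i,T_i$ be the values of $\Gamma_{W_{i-1}},T_{W_{i-1}}$ at $(x_i,y_i)$, and let $a=\sum_{i\le p}\log T_i\ge0$. Lemma 3.3 gives $\Lambda(W_i)\le C(p+a)$ for every $i\le p$. Hence

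$$\prod_{i=1}^p\Gamma_i\le(C(p+a))^{2p}e^{-a}\prod_{i=1}^p\frac{\Gamma_iT_i}{(\Lambda(W_{i-1})+p)^2}\le(Cp)^{2p}\prod_{i=1}^p\frac{\Gamma_iT_i}{(\Lambda(W_{i-1})+p)^2}.$$

Integrate the pairs from last to first using (13). By (10), $\mathbb ES_\ell(f)^p\le(Cp^2\ell^{2d})^p$. □

### 3.4 Main inequality for fixed designs

**Theorem 3.1.** *For every deterministic design and every $p\ge p_n$, we have $\|\tau_n\|_p\le C(ph_n^d)^\beta$. Consequently,*

$$P(\tau_n>t)\le\exp\left(-c\,t^{1/\beta}h_n^{-d}\right)\qquad\text{for }t\ge C(p_nh_n^d)^\beta.$$

**Proof:** It is enough to consider integer $p$. A volume comparison gives $h_n\ge cn^{-1/d}$, so we can enlarge $C_0$ to ensure $C_0h_n\ge n^{-1/d}$. Since $\tau_n\le1$, we may assume that $p(2C_0h_n)^d\le1$. Choose a dyadic $\ell\in[C_0h_n,2C_0h_n)$ and combine Lemmas 3.1, 3.2 and 3.4. The tail bound follows from $P(\tau_n>e\|\tau_n\|_p)\le e^{-p}$. □

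## 4 Extension to sequential designs

In this section, $\nu>d$. We may assume that $n$ exceeds a constant, since Theorem 4.1 is otherwise trivial.

### 4.1 A greedy design

Let $\mathcal P$ be a partition of $D$ into dyadic cubes. For $x\in Q\in\mathcal P$, put $g(x)=I_Qf(x)$ and $\epsilon(x)=\ell_Q^\nu$. Define the score of $Q$ by

$$\zeta_{\mathcal P}(Q)=\int_Q\int_D\frac{\epsilon(x)^2}{\epsilon(x)^2+\epsilon(y)^2+(\Delta g)^2}\,dy\,dx.$$

It estimates the measure of the pairs that are in doubt because of the error on $Q$.

Let $\ell_0$ be the smallest dyadic number with $\ell_0^{-d}\le n/(2\kappa^d)$, and let $M=\lfloor n/(2^{d+1}\kappa^d)\rfloor$. Both $\ell_0^{-d}$ and $M$ are of order $n$. The design proceeds as follows.

1. Partition $D$ into cubes $Q$ of side $\ell_0$, and observe $f$ on each $G_Q$.
2. Repeat $M$ times: replace a cube with the largest current score by its $2^d$ children, and observe $f$ on their grids.
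3. Report the GP regression estimator $\hat f_n$ based on all observations.

At most $n$ observations are used. Greedy dyadic refinement goes back to Birman & Solomyak (1967); the score is what adapts it to ordering.

**Lemma 4.1.** *With probability at least $1-e^{-2n}$, every partition $\mathcal P$ that occurs during the procedure satisfies $\tau_n\le Cn\max_{Q\in\mathcal P}\zeta_{\mathcal P}(Q)$.*

**Proof:** For $x\in Q\in\mathcal P$, let $a(x)=a_Q=\max\{A_Q(f),A_Q(\hat f_n)\}$. Since $\hat f_n=f$ on $G_Q$, both functions are within $\epsilon a$ of $g$. For a falsely ordered pair, zero lies between $\Delta f$ and $\Delta\hat f_n$, so $|\Delta g|\le\epsilon(x)a(x)+\epsilon(y)a(y)$. It follows that

$$1\le\frac{\epsilon(x)^2(1+2a(x)^2)+\epsilon(y)^2(1+2a(y)^2)}{\epsilon(x)^2+\epsilon(y)^2+(\Delta g)^2}.$$

Integrating gives $\tau_n\le2\sum_{Q\in\mathcal P}(1+2a_Q^2)\zeta_{\mathcal P}(Q)$.

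Let $V(u)$ be the maximum of $\sum_{Q\in\mathcal P}A_Q(u)^2$ over all partitions into at most $n$ dyadic cubes. Each partition is a tree with fewer than $2n$ nodes, so there are at most $4^n$ of them. By Jensen's inequality and (7),

$$\mathbb Ee^{c_0V(\hat f_n)}\le\mathbb Ee^{c_0V(f)}\le C^n.$$

Thus $V(f)+V(\hat f_n)\le Cn$ with probability at least $1-e^{-2n}$. □

### 4.2 Analysis of the number of splits

We first extend (10) to include the local errors.

**Lemma 4.2.** *Let $R_1,\dots,R_p$ be dyadic cubes, and let $m_i$ be the number of $i'<i$ with $R_{i'}=R_i$. Then*

$$\mathbb E\prod_{i=1}^p\left(1+A_{R_i}(f)^2\right)\psi\left(\ell^{-\nu}\Delta f(x_i,y_i)\right)\le\prod_{i=1}^pC(1+m_i)\,\Gamma_{W_{i-1}}(x_i,y_i).$$

**Proof:** Let $\Phi=\exp(c_0\sum_RA_R^2)$, where $R$ runs over the distinct cubes in the list. This function is convex, and $\mathbb E\Phi(f)\le C^p$ by (7). From $a^m\le m!\,c_0^{-m}e^{c_0a}$ we get

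$$\prod_i\left(1+A_{R_i}(f)^2\right)\le C^p\,\Phi(f)\prod_i(1+m_i).$$

Put $Z_i=\ell^{-\nu}\Delta f(x_i,y_i)$. In view of (10), it suffices to show that

$$\mathbb E\Big[\Phi(f)\prod_i\psi(Z_i)\Big]\le\mathbb E\Phi(f)\cdot\mathbb E\prod_i\psi(Z_i).$$

Since $\psi(z)=\int_0^\infty e^{-\lambda}e^{-\lambda z^2}d\lambda$, we may replace each $\psi(Z_i)$ by $e^{-\lambda_iZ_i^2}$ with $\lambda_i>0$. The inequality is then a simple case of Hargé (2004), which can be seen directly. Let $Y_i$ be $Z_i$ plus independent centered Gaussian noise of variance $1/(2\lambda_i)$. Weighting by $\exp(-\sum\lambda_iZ_i^2)$ and normalizing gives the law of $f$ conditioned on $Y=0$. This is the law of $f-\mathbb E(f\mid Y)$, so (G2) applies. □

**Lemma 4.3.** *Let $n^{-\nu/d}\le t\le1$, and let $H$ be the number of steps at which the cube being split has score above $t/n$. For any integer $p$ with $p_n\le p\le n$, we have $\|H\|_p\le Cp\,t^{-d/\nu}$.*

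**Proof:** We first bound the score by a quantity that does not depend on the partition. Let $\ell_j=2^{-j}\ell_0$, and let $Q_j(x)$ be the dyadic cube of side $\ell_j$ containing $x$. Put $\gamma_{jj'}=\min\{1,(\ell_{j'}/\ell_j)^{2\nu}\}$, so that $\sum_{j'\ge0}\gamma_{jj'}\le C(1+j)$. On triples $z=(x,y,R)$, define a measure and a function by

$$\mu_j(dz)=dx\,dy\,\Big(\delta_{Q_j(x)}+\sum_{j'\ge0}\gamma_{jj'}\delta_{Q_{j'}(y)}\Big)(dR),\qquad F_j(z)=\left(1+A_R(f)^2\right)\psi(\ell_j^{-\nu}\Delta f).$$

If $x\in Q$ and $y\in Q'$, where $Q,Q'\in\mathcal P$ have sides $\ell_j,\ell_{j'}$, then $|\Delta f|\le|\Delta g|+\ell_j^\nu A_Q(f)+\ell_{j'}^\nu A_{Q'}(f)$. Hence

$$\ell_j^{2\nu}+(\Delta f)^2\le3\left(\ell_j^{2\nu}+\ell_{j'}^{2\nu}+(\Delta g)^2\right)\left(1+A_Q(f)^2+\gamma_{jj'}A_{Q'}(f)^2\right),$$

and therefore

$$\zeta_{\mathcal P}(Q)\le\min\Big\{|Q|,\ 3\int_{x\in Q}F_j\,d\mu_j\Big\}.$$

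Let $H_j$ count the dyadic cubes of side $\ell_j$ for which the right-hand side exceeds $t/n$. No cube is split twice, so $H\le\sum_jH_j$. Put $t_j=t/(n\ell_j^d)\ge ct2^{jd}$. The lemma will follow by summation once we prove

$$\|H_j\|_p\le C(1+j)\,p\,t_j^{-d/\nu}. \tag{14}$$

If $t_j\ge1$, then $H_j=0$. Otherwise, let $r=2\sqrt d\,\ell_jt_j^{-1/\nu}$, and use the notation of Section 3.2 with $\ell=\ell_j$. For any $W$ with at most $2p$ points, at most $B=Cp\,t_j^{-d/\nu}$ cubes of side $\ell_j$ meet $\{\rho_1<r\}$. Thus, on every sample path and for all such $W$,

$$H_j\le B+\frac{3n}t\int_{\rho_1(x)\ge r}F_j\,d\mu_j. \tag{15}$$

Let $U_0=1$ and

$$U_m=\Big(\frac{3n}t\Big)^m\int\prod_{i=1}^mF_j(z_i)\,1_{\{\rho_1(x_i)\ge r\}}\,\mu_j(dz_i),$$

where $\rho_1(x_i)$ is computed with respect to $W_{i-1}$. Applying (15) under the integral with $W=W_m$ gives $H_jU_m\le BU_m+U_{m+1}$ for $m<p$. By induction,

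$$H_j^p\le\sum_{m=0}^p\binom pmB^{p-m}U_m.$$

Lemma 4.2 gives $\mathbb EU_m\le(CJ)^m$, and hence $\|H_j\|_p\le B+CJ$, where

$$J=\frac nt\sup\int_{\rho_1(x)\ge r}\left(1+\#\{i:R_i=R\}\right)\Gamma_W(x,y)\,\mu_j(dz).$$

The supremum is over lists of fewer than $p$ earlier triples $(x_i,y_i,R_i)$, with $W$ the set of their points. Each $R_i$ has side at most $\ell_0$ and contains a point of $W$.

Fix $x$ with $\rho_1(x)\ge r$. Then $Q_j(x)$ is none of the $R_i$, so the integral over $(y,R)$ is at most

$$C(1+j)\int_D\Gamma_W(x,y)\,dy+\sum_i\int_{R_i}\Gamma_W(x,y)\,dy.$$

If $N(x,y)\ne0$ for some $y\in R_i$, then $\rho_1(x)\le2\sqrt d\,\ell_0$, and so $L(x)\le C(1+j)$. By (11), the sum over $i$ is therefore at most $Cp\ell_0^d(1+j)\theta(x)\le C(1+j)\theta(x)$. Applying (11) to the first term as well,

$$J\le C(1+j)\frac nt\int_{\rho_1\ge r}\theta\,(1+\rho_1^dL).$$

Because $\nu>d$, summing (12) over the shells $2^ir\le\rho_1<2^{i+1}r$ gives $\int_{\rho_1\ge r}\theta\le Cpr^dt_j$. On the same set, $\theta\rho_1^d\le r^dt_j$. Finally, $L\le Cp$: this is trivial if $d\ge2$, and for $d=1$ it follows from $\ell_j>t/n\ge n^{-1-\nu}$. We conclude that $J\le C(1+j)p(r/\ell_j)^d$, which proves (14). □

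### 4.3 Main inequality for sequential designs

**Theorem 4.1.** *Let $\nu>d$. For all $p_n\le p\le n$, the greedy design satisfies*

$$P\left(\tau_n>C(p/n)^{\nu/d}\right)\le e^{-p}.$$

**Proof:** We may take $p$ to be an integer. Let $t=C'(p/n)^{\nu/d}$, and assume $t\le1$, as there is otherwise nothing to prove. For large $C'$, Lemma 4.3 gives $\|H\|_p\le e^{-2}M$, so $P(H\ge M)\le e^{-2p}$. If $H<M$, then at some step all scores are at most $t/n$. By Lemma 4.1, $P(\tau_n>Ct)\le e^{-2p}+e^{-2n}\le e^{-p}$. □

## 5 General lower bounds

The results of this section apply to arbitrary estimators and to all $\nu>0$.

### 5.1 Flat paths and unobserved cubes

The first lemma is a local small ball estimate. Its proof follows the usual combination of chaining with a correlation inequality (Li & Shao, 2001).

**Lemma 5.1.** *There is $C_1$ with the following property. Let $R$ be a dyadic cube and let $\ell\le\ell_R$ be dyadic. Let $\mathcal A(R,\ell)$ be the set of continuous functions that are bounded by $C_1\ell^\nu$ on $R$ and, if $\nu>1$, have Lipschitz constant at most $C_1\ell^{\nu-1}$ there. Then*

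$$P(f\in\mathcal A(R,\ell))\ge|R|^C\exp(-C|R|\ell^{-d}).$$

**Proof:** Let $m=|R|\ell^{-d}$, and impose the following symmetric convex constraints.

1. At each point of $G_R$, require $|f|\le\ell^\nu$. Each constraint has probability at least $c\ell^\nu$.
2. For each dyadic $Q\subsetneq R$ of side $2^i\ell$, $i\ge0$, with parent $Q'$, require $|f-I_{Q'}f|\le2^{-i}\ell^\nu$ at each point of $G_Q$. For a given $i$ there are at most $Cm2^{-id}$ constraints. By Lemma 2.2, each has probability at least $c2^{-i(1+\nu)}$.
3. For each dyadic $Q\subseteq R$ of side $\ell$, require $A_Q(f)\le C$ and, if $\nu>1$, $\sup_Q\|\nabla(f-I_Qf)\|\le C\ell^{\nu-1}$. For large $C$, each of these $m$ events has probability at least $\frac12$.

By (G4), all constraints hold with probability at least $e^{-Cm}\ell^{\nu\kappa^d}$. This has the required form, since $\ell^d=|R|/m$.

On this event, $I_Qf-I_{Q'}f=I_Q(f-I_{Q'}f)$ is bounded by $C2^{-i}\ell^\nu$ on each cube $Q$ in item 2. Summing along ancestors gives $|I_Qf|\le C\ell^\nu$ on each cube of side $\ell$, and hence $\|\nabla I_Qf\|\le C\ell^{\nu-1}$ there. Item 3 completes the proof. □

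Next, divide a dyadic cube $R$ into dyadic cubes $Q$ of side $\ell$, and fix $\gamma\in(0,1)$. The *core* of $Q$ is the concentric cube of volume $(1-\gamma)|Q|$. Choose $\varphi\in C_c^\infty((0,1)^d)$ equal to $1$ on the core of the unit cube, and let $\varphi_Q$ be its rescaled copy on $Q$, multiplied by $a\ell^\nu$. By (6), for small $a=a(\gamma)>0$ we have $\|\sum b_Q\varphi_Q\|_{\mathcal H}^2\le\frac12\sum b_Q^2$ for all real $b_Q$.

By duality, the kernel $k_0(x,y)=k(x,y)-\sum_Q\varphi_Q(x)\varphi_Q(y)$ dominates $k/2$ in the positive semidefinite order. We may therefore write

$$f=f_0+\sum_Q\xi_Q\varphi_Q,$$

where $f_0$ has kernel $k_0$ and the $\xi_Q$ are independent standard normal variables, independent of $f_0$. By (G2) and (G3),

$$P(f_0-u\in\mathcal A)\ge e^{-\|u\|_{\mathcal H}^2}P(f\in\mathcal A) \tag{16}$$

for $u\in\mathcal H$ and closed, convex, symmetric $\mathcal A$.

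**Lemma 5.2.** *Given a sequential design, let $U$ be the union of the cores of the cubes that contain no design point. For $\lambda>0$, let $Z$ be the measure of the pairs in $U^2$ that lie in different cubes and satisfy $|\Delta f_0|\le\lambda\ell^\nu$. There is $c'=c'(\gamma,\lambda)>0$ such that every estimator $g$ satisfies*

$$P(\tau(g)\ge c'z)\ge c'P(Z\ge z),\qquad z>0.$$

**Proof:** Fix a family $\mathcal V$ of cubes. The design visits exactly the cubes in $\mathcal V$ if and only if it does so when run on $f_0+\sum_{Q\in\mathcal V}\xi_Q\varphi_Q$, and then the two runs agree. Now condition on the seed, on $f_0$, on the visited family, and on its coefficients $\xi_Q$. This determines $g$ and $Z$, and leaves the other coefficients independent and standard normal.

For a pair counted by $Z$, we have $\Delta f=\Delta f_0+a\ell^\nu(\xi_Q-\xi_{Q'})$. This takes each sign with conditional probability at least $2c'$, where $2c'=P(a(\xi_Q-\xi_{Q'})>\lambda)$. The measure of the falsely ordered pairs among those counted is thus at most $Z$ and has conditional mean at least $2c'Z$. It is at least $c'Z$ with conditional probability at least $c'$. □

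### 5.2 Lower bounds for all estimators

**Theorem 5.1.** *Let $g$ be any estimator based on at most $n$ observations.*

*(a) For any sequential design and $1\le p\le n$, $\;P\big(\tau(g)\ge c(p/n)^{\nu/d}\big)\ge e^{-Cp}$.*

*(b) For any fixed design and $\log n\le p\le n$, $\;P\big(\tau(g)\ge c(p/n)^2\big)\ge e^{-Cp}$.*

**Proof:** By Lemma 5.2, it suffices to bound $Z$ from below on an event of probability at least $e^{-Cp}$.

For (b), condition on the design. Among the dyadic cubes with $2^{-d}p/n<|R|\le p/n$, one contains at most $p$ design points. Divide it into $m$ dyadic cubes, where $4p\le m<2^{d+2}p$, and take $\gamma=\frac12$, $\lambda=2C_1$. By Lemma 5.1, (16) and $p\ge\log n$, the event $f_0\in\mathcal A(R,\ell)$ has probability at least $e^{-Cp}$. At least $3m/4$ cubes are unvisited, so on this event $Z\ge c|R|^2\ge c(p/n)^2$.

For (a), take $R=D$. Let $K\ge4^d$ be a constant to be specified, and choose dyadic $\ell\le\ell_*$ with

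$$2^dp\le\ell_*^{-d}<4^dp,\qquad Kn\le\ell^{-d}<2^dKn.$$

Put $\alpha=\ell_*^\nu$ and $\vartheta=(\ell/\ell_*)^\nu\asymp(p/n)^{\nu/d}$. Whatever the design does, $|D\setminus U|\le\gamma+1/K$. We show that $Z\ge c\vartheta$ with probability at least $e^{-Cp}$.

Suppose first that $\nu\le1$. Take $\gamma=\frac12$, $K\ge64$ and $\lambda=128C_1$. The event $f_0\in\mathcal A(D,\ell_*)$ has probability at least $e^{-Cp}$. Divide $[-C_1\alpha,C_1\alpha]$ into $m=\lceil1/(64\vartheta)\rceil$ equal intervals, each of length at most $\lambda\ell^\nu$. By the Cauchy-Schwarz inequality, the pairs in $U^2$ that $f_0$ maps into a common interval have measure at least $|U|^2/m\ge1/(16m)$. The pairs in a common cube have measure $\ell^d\le\min\{1/64,\vartheta\}\le1/(32m)$. Thus $Z\ge1/(32m)\ge c\vartheta$.

Now suppose that $\nu>1$. Let $u(x)=(C_1+1)\alpha\sin(2\pi x^{(1)}/\ell_*)$, multiplied by a fixed smooth cutoff equal to $1$ on $D$, where $x^{(1)}$ is the first coordinate. By (5), $\|u\|_{\mathcal H}^2\le C\ell_*^{-d}\le Cp$. The event $f_0-u\in\mathcal A(D,\ell_*)$ therefore has probability at least $e^{-Cp}$. On it, $f_0$ crosses $[-\alpha,\alpha]$ during every period of the sine, on every line in the first coordinate direction. Its Lipschitz constant is at most $C_2\alpha/\ell_*$, where $C_2$ does not depend on $\gamma$ or $K$.

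Divide $[-\alpha,\alpha]$ into $m=\lceil1/\vartheta\rceil$ equal intervals, each of length at most $2\ell^\nu$, and cut $D$ in half at $x^{(1)}=\frac12$. By the Lipschitz bound, the preimage of each interval has measure at least $1/(C_2m)$ in each half. Take $\lambda=2$, and choose $\gamma,K$ with $\gamma+1/K\le1/(4C_2)$. At most $m/2$ preimages lose more than $1/(2C_2m)$ of their measure when intersected with $U$. Pairing points from opposite halves in each remaining preimage gives

$$Z\ge\frac m2\,(2C_2m)^{-2}\ge c\vartheta.\qquad\square$$

## 6 Applications: optimal rates and the value of sequential sampling

### 6.1 Optimal moderate deviations rates

Let $\Pi_n^{\mathrm{fix}}(t)$ and $\Pi_n^{\mathrm{seq}}(t)$ be the infima of $P(\tau(g)>t)$ over all estimators and over all fixed, respectively sequential, designs with at most $n$ points. Put $\bar p_n=\max\{p_n,\log n\}$.

**Theorem 6.1.** *Under (4),*

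$$-\log\Pi_n^{\mathrm{fix}}(t)\asymp n\,t^{\max\{d/\nu,\,1/2\}}\qquad\text{for }C(\bar p_n/n)^\beta\le t\le c,$$

$$-\log\Pi_n^{\mathrm{seq}}(t)\asymp n\,t^{d/\nu}\qquad\text{for }C(p_n/n)^{\nu/d}\le t\le c.$$

*GP regression attains the first order on any design with $h_n\le C'n^{-1/d}$, with constants that also depend on $C'$. It attains the second order on the same designs if $\nu\le2d$, and on the greedy design if $\nu>d$.*

**Proof:** The upper bounds on the probabilities are Theorems 3.1 and 4.1; a uniform grid has $h_n\le Cn^{-1/d}$. For the lower bounds, apply Theorem 5.1 with $p$ chosen to make its threshold equal to $2t$. Use part (b) for fixed designs with $\nu>2d$, and part (a) otherwise. The restrictions on $t$ place $p$ in the required ranges. □

This proves (2)-(3). The two exponents have the same order when $\nu\le2d$. When $\nu>2d$, their ratio has order $t^{d/\nu-1/2}$, which is unbounded as $t\to0$.

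### 6.2 Other consequences

*Expected loss.* Suppose that $d\ge2$ or $\nu<1$. Taking expectations in (9), and using (10)-(11) with $W=\emptyset$, gives $\mathbb E\tau_n\le Ch_n^\nu$. By Theorem 5.1(a) with $p=1$, every sequential procedure has $\mathbb E\tau(g)\ge cn^{-\nu/d}$. Thus space-filling designs minimize the order of the average false ordering probability, even when $\nu>2d$. The transition at $2d$ comes from pairs failing together and cannot be seen in the mean.

*Nonzero mean.* Suppose that $f$ has mean $m\in\mathcal H$, and write $P_m$ for its law. The Cameron-Martin formula and the Cauchy-Schwarz inequality give $P_m(E)^2\le e^{\|m\|_{\mathcal H}^2}P_0(E)$ for every event $E$, and likewise with $P_m,P_0$ exchanged. Theorem 6.1 therefore holds for the same procedures, with constants depending on $m$.

## 7 Conclusion

We have determined the order of the moderate deviations exponent for the fraction of falsely ordered pairs, both for fixed and for sequential designs. Space-filling designs are always rate-optimal among fixed designs. They are rate-optimal among all designs exactly when $\nu\le2d$; for smoother processes, small plateaus are the main risk, and a greedy design removes it.

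Our bounds match only up to constants in the exponent, and we do not prove that the normalized exponents converge. For $(d,\nu)=(1,2)$, the sharp order for fixed designs remains open when the exponent lies between $\log n$ and every power of $n$. Finally, (4) excludes the Gaussian kernel, whose Hilbert space contains no compactly supported functions and which would need a different argument.
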